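# Adapted variable density subsampling at the Gaussian rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruetz showed that the density used to subsample a unitary matrix can be adapted to the distribution of the sparse supports. His guarantee loses two logarithms of the dimension in the sparsity term and three in the coherence term. In the same model, we replace the first loss by one logarithm of the undersampling ratio and the second by two logarithms. Coordinates that are active with probability above a fixed threshold cost one logarithm. None of the three terms can be lowered in general. For isolated measurements the leading term is $S\log(eK/S)$, as for Gaussian matrices. The result covers coherent transforms and blocks of measurements. It needs no random signs if all support weights are at most $1/3$.

## 1. Compressed sensing

An $S$-sparse vector $x\in\mathbb C^K$ is to be found from $y=Ax$ by basis pursuit,
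$$\hat x=\arg\min\|z\|_1\quad\text{s.t.}\quad Az=y.\tag{1}$$
For Gaussian $A$, the number of rows required is of order $S\log(eK/S)$ [4]. In imaging, the rows must instead be drawn from the rows $a_k$ of a given unitary matrix. Uniform sampling succeeds with probability $1-\varepsilon$ once $m\gtrsim SK\max_k\|a_k\|_\infty^2\log(K/\varepsilon)$ [6]. A variable density replaces the maximum by an average [10], and information about the support gives further savings [2, 5].

For a known support and random signs, Adcock, Boyer and Brugiapaglia [1] obtained bounds with leading term $S\log(K/\varepsilon)$. Ruetz [16] assumed only a known distribution of supports and proved that
$$m\gtrsim\Big(S+\sum_k\|a_k\|_\infty^2\Big)\log^3(K/\varepsilon)$$
is enough for a density adapted to it. Both papers also treat blocks of rows. All these bounds exceed $K$ when $S/K$ is fixed and $K$ is large.

Recently, Chen, Zhang, Ji, Dong and Liu [7] removed the logarithm for uniformly distributed supports and uniformly sampled rows. They assume entries of size $O(K^{-1/2})$ and a fixed ratio $m/K$. In [8] they found the exact phase transition for uniform supports and proportional dimensions, under an $\ell_4$ flatness condition. These results do not address non-uniform supports, adapted densities or blocks.

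## 2. Contribution

We prove a bound of Gaussian order in the full model of [16]. The unitary matrix, the blocks, the density, the support weights and the ratio $m/K$ are arbitrary. Section 3 fixes the notation and Section 4 contains the theorem. Section 5 treats special cases, including examples showing that each term is needed. The theorem is proved in Appendix A.

## 3. Notation and setting

Let $K\ge2$ and $\mathbb K=\{1,\dots,K\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm, and $\|\cdot\|_{\infty,1}$ the largest modulus of an entry. The identity matrix is $\mathbb I$, and $D_p$ is the diagonal matrix with diagonal $p$. For $F\subseteq\mathbb K$, we write $D_F$ for the coordinate projection, $v_F$ for the restriction of a vector and $X_F$ for the column submatrix.

**Definition 1 (Rejective sampling).** Let $p\in[0,1]^K$ with $\sum_ip_i=S\in\mathbb N$. In the Poisson model, each $i$ belongs to $I$ independently with probability $p_i$. The rejective model is the Poisson model conditioned on $|I|=S$.

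**Definition 2 (Signal model).** The signal is $x=\sum_{i\in I}\sigma_iv_ie_i$. The support $I$ follows the rejective model and $\sigma$ is an independent Rademacher sequence. The numbers $v_i\in\mathbb C\setminus\{0\}$ may depend on $I$.

## 4. Main result

Partition the rows of a unitary matrix $A_0\in\mathbb C^{K\times K}$ into blocks $B_1,\dots,B_M$. Let $\pi$ be a probability vector with $\underline\pi:=\min_k\pi_k>0$. Draw $j_1,\dots,j_m$ from $\pi$, independently of each other and of $x$. Let $A$ be the stack of the matrices $B_{j_\ell}/\sqrt{m\pi_{j_\ell}}$. Put
$$\Lambda=\max_k\frac{\|B_kD_pB_k^*\|}{\pi_k},\qquad \Lambda_F=\max_k\frac{\|B_kD_FB_k^*\|}{\pi_k},\qquad \kappa=\max_k\frac{\|B_k^*B_k\|_{\infty,1}}{\pi_k}.$$

**Theorem 3.** For every $\theta\in(0,1)$ there is a constant $C_\theta$ with the following property. Let $x$ follow Definition 2, let $J=\{i:p_i>\theta\}$ and let $0<\varepsilon<1$. If
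$$m\ge C_\theta\max\Big\{\Lambda\log\Big(e+\frac1{m\underline\pi}\Big),\ \ \Lambda_J\log\frac K\varepsilon,\ \ \kappa\log^2\frac K\varepsilon\Big\},\tag{2}$$
then $x$ is the unique solution of (1) with probability at least $1-\varepsilon$.

If $\theta<1/2$, then on the same event (1) recovers every vector supported in $I$ whose signs on $J$ agree with those of $x$. If also $J=\emptyset$, it recovers all vectors supported in $I$.

**Remark 4.** The main theorem of [16] requires
$$m\gtrsim\Lambda\log^2(K/\varepsilon)+\kappa\log^3(K/\varepsilon).$$
A better bound can be deduced from [1, Theorem 3.10] by estimating $\Lambda_I$ with the matrix Chernoff inequality, namely
$$m\gtrsim\Lambda\log(K/\varepsilon)+\kappa\log^2(K/\varepsilon).\tag{3}$$
Up to constants, (2) never asks for more than (3). Indeed $\Lambda_J\le\Lambda/\theta$, and $\|B_k^*B_k\|_{\infty,1}\ge1/K$ gives
$$1/(m\underline\pi)\le K\kappa/m\le K.\tag{4}$$
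The gain is in the first term. Its logarithm does not involve $\varepsilon$, and it is bounded whenever every block is sampled at a rate $m\pi_k$ bounded below.

To choose the density, set
$$L_1=\sum_k\|B_kD_pB_k^*\|,\qquad L_2=\sum_k\|B_kD_JB_k^*\|,\qquad L_3=\sum_k\|B_k^*B_k\|_{\infty,1},$$
and
$$\pi_k=\frac14\Big(\frac{\|B_kD_pB_k^*\|}{L_1}+\frac{\|B_kD_JB_k^*\|}{L_2}+\frac{\|B_k^*B_k\|_{\infty,1}}{L_3}+\frac1M\Big).\tag{5}$$
If $J=\emptyset$, read the second fraction as $1/M$. From now on, $\gtrsim$ may hide a constant depending on $\theta$.

**Corollary 5.** With the density (5), the conclusions of Theorem 3 hold if
$$m\gtrsim L_1\log(eM/L_1)+L_2\log(K/\varepsilon)+L_3\log^2(K/\varepsilon).$$
For isolated measurements $B_k=a_k$, this reads
$$m\gtrsim S\log(eK/S)+|J|\log(K/\varepsilon)+\sum_k\|a_k\|_\infty^2\,\log^2(K/\varepsilon).$$

*Proof.* We have $\Lambda\le4L_1$, $\Lambda_J\le4L_2$, $\kappa\le4L_3$ and $\underline\pi\ge1/(4M)$. Since $L_1\le\min\{m,M\}$, the first logarithm in (2) is at most $2\log(eM/L_1)$. For isolated measurements, $M=K$, $L_1=\operatorname{tr}D_p=S$ and $L_2=\operatorname{tr}D_J=|J|$. ∎

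## 5. Special cases

### 5.1 Uniformly distributed supports

Suppose that the entries of $A_0$ are bounded by $b/\sqrt K$, that $p_i=S/K\le1/3$, and that rows are drawn uniformly. Then $\Lambda=S$ and $\kappa\le b^2$. All vectors supported in $I$ are recovered if
$$m\gtrsim S\log(eK/S)+b^2\log^2(K/\varepsilon).$$
The condition in [7] is $m\gtrsim b^2S\log(eb^2K/m)$, for fixed $b$ and $m/K$ and large $K$. Here both parameters may vary, and $b$ does not multiply $S$.

### 5.2 Fourier–Haar measurements

Let $U$ be the one-dimensional Fourier–Haar matrix. For $k$ in the $j$-th dyadic frequency band and $i$ in wavelet level $j'$, one has $|U_{ki}|^2\lesssim2^{-j}2^{-|j-j'|}$ [3, Lemma 1]. Thus $L_3\lesssim\log K$ for $A_0=U$, and for every $p$ it suffices that
$$m\gtrsim S\log(eK/S)+|J|\log(K/\varepsilon)+\log K\,\log^2(K/\varepsilon).$$
For example, let $S=\alpha K$ and $|J|\le S/\log K$, with $\alpha$ and $\varepsilon$ fixed. A fraction $O(\alpha\log(e/\alpha))$ of the frequencies is then enough for large $K$. The bound (3) requires order $\alpha K\log K$ draws for every density, because $\Lambda\ge S$.

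### 5.3 Blocks of measurements

Let $K=d^2$, $A_0=U\otimes U$ and $B_k=U_{k,:}\otimes U$, so that the blocks are lines of frequencies. As computed in [16],
$$\|B_kD_pB_k^*\|=\max_\ell\sum_i|U_{ki}|^2p_{i,\ell},\qquad\|B_k^*B_k\|_{\infty,1}=\max_i|U_{ki}|^2.$$
Put $\bar S=\sum_j\max_\ell\sum_{i\in\text{level }j}p_{i,\ell}$. Then $L_1\lesssim\bar S\le d$ and $L_3\lesssim\log K$. If $J=\emptyset$, it suffices to draw
$$m\gtrsim\bar S\log(ed/\bar S)+\log K\,\log^2(K/\varepsilon)$$
lines.

### 5.4 Each term is needed

**Proposition 6.** Fix $\theta=1/3$ and $\varepsilon=1/2$. For each of the three terms in (2), there is a sequence of examples with isolated measurements and $m\le K$ in which

- $m$ is at least a fixed positive multiple of that term,
- the other two terms are $o(m)$, and
- the probability of recovery tends to zero.

*Proof.* We take $\pi$ uniform and all $v_i=1$.

*First term.* Let $K^{2/3}\le S\le K/3$, let $p$ be uniform, and let $A_0$ be a Haar distributed orthogonal matrix. Then $\Lambda=S$, $J=\emptyset$, and $\kappa\lesssim\log K$ with probability tending to one. The row space of $A$ is a uniformly random subspace of dimension at most $m$.

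By [4, Theorem II and Proposition 4.5], there is $m_0\asymp S\log(eK/S)$, with $m_0\le K$, such that recovery has probability at most $4e^{-\rho^2/8}$ when $\rho\ge0$ and $m\le m_0-\rho\sqrt K$. Take $m=\lfloor m_0/2\rfloor$. Markov's inequality then provides a deterministic $A_0$.

For the other two terms, let $V_s$ be a normalised Hadamard matrix, with $s$ a power of two. Take $A_0=\mathbb I_G\otimes V_s\otimes V_R$. Put $p=\alpha$ on the columns $(g,i,1)$ and $p=0$ elsewhere. Then $\Lambda=S=\alpha Gs$ and $\kappa=G$.

Call the rows $(g,j,\cdot)$ a class. Suppose that $I$ contains all $s$ columns $(g,\cdot,1)$ and that some class $(g,j,\cdot)$ is never drawn. Then $A$ has a nonzero real null vector supported in $I$. The $\ell_1$-norm is affine near $x$ along this vector, so $x$ is not the unique minimiser.

*Second term.* Take $G=\alpha=1$, a power of two $R\in[\log s,2\log s)$, and $m=\lfloor\frac12s\log s\rfloor$. The three terms have orders $s$, $s\log s$ and $\log^2s$. By the coupon collector theorem, some class is missed with probability tending to one.

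*Third term.* Take $\alpha=1/4$, $R=s$, $G=\lceil e^{4s}\rceil$ and $m=K=Gs^2$. The three terms have orders $Gs$, $0$ and $Gs^2$. Let $\mathcal E_g$ be the event that $I$ contains the columns $(g,\cdot,1)$ and the class $(g,1,\cdot)$ is missed. For large $s$, $\mathbb P(\mathcal E_g)\ge5^{-s}e^{-2s}$. These events are pairwise negatively correlated, and $G5^{-s}e^{-2s}\to\infty$. By Chebyshev's inequality, one of them occurs with probability tending to one. ∎

### 5.5 Deterministic signs

A closing remark in [16] suggests that the random signs could be dropped without changing the density. Theorem 3 confirms this when the weights stay below $1/2$ by a fixed margin. For general weights it is false.

Let $N=S^2$ and $A_0=(\mathbb I_{S-1}\oplus V_N)(V_S\oplus\mathbb I_{N-1})$. Arrange that the last row of $V_S$ and the first column of $V_N$ are constant and positive. Let $p$ be the indicator of the first $S$ coordinates. The density of [16] gives mass $1/S$ to each of the first $S-1$ rows and $1/(SN)$ to each of the others. Hence $\Lambda=\Lambda_J=\kappa=S$.

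Take $x=(\mathbf 1_S,0)$ and $m=S^2/4$. With probability tending to one, only $n<S/2$ of the last $N$ rows are drawn. Let $V'$ consist of these rows of $V_N$, without the first column. Since $V'V'^*\succeq\mathbb I/2$, there is a $z$ with
$$V'z=\sqrt{S/N}\,\mathbf 1_n,\qquad\|z\|_1\le\sqrt N\|z\|\le\sqrt{2Sn}<S.$$
The vector $(0,z)$ has the same measurements as $x$ and a smaller $\ell_1$-norm.

In Sections 5.4 and 5.5, a sufficiently small perturbation makes all $p_i$ positive without affecting the conclusions.

## 6. Discussion

For a random support with weights bounded away from one, adapted subsampling needs no more measurements in order than a Gaussian matrix, apart from an additive coherence term. The lower bounds concern the condition (2) in the worst case. They do not show that (5) is the best density for each individual matrix, and we have not optimised the constants. It would be interesting to know whether weighted $\ell_1$-minimisation can replace $S\log(eK/S)$ by the entropy $\sum_ip_i\log(e/p_i)$.

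## Appendix A. Proof of Theorem 3

We approximate a random sign vector on $I\setminus J$ by a vector in the row space of $A$, using three independent batches of blocks. One batch eliminates the coordinates in $J$. Another replaces the sign vector by a residual whose entries are rarely large. The last absorbs this residual.

Independent batches come from the golfing scheme [9, 6]. Repeated truncation appears in [14]. Chen et al. [7] combine these with Gaussian concentration for odd Lipschitz residuals, and deduce a null space property by comparison of processes. Our outline shares these features with theirs. Their estimates use the total energy of the residual, which suffices for flat matrices. We need coordinatewise estimates, which are Lemmas 8 and 9. The reflection in Lemma 8 is that of Peaceman–Rachford splitting [13]. The symmetrisation in Lemma 7(ii) was suggested by offset Rademacher processes [12].

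### Parameters

Choose $\delta>0$ with $\theta+3\delta<1$, and also $2\theta+3\delta<1$ if $\theta<1/2$. Put $\tau=\delta/600$. The letter $C$ denotes absolute constants. Depending only on $\tau$, we choose in order $q_0$ large, $c>0$ small, $t_0$ large and $C_\theta$ large. Set
$$q=q_0\log\Big(e+\frac1{m\underline\pi}\Big),\qquad t=t_0\log\frac K\varepsilon,\qquad Q=\max\{q,\log t\},$$
$$n=\lfloor m/3\rfloor,\qquad b_k=B_k/\sqrt{n\pi_k}.$$
By (2), (4) and $\kappa\ge1$, we have $n\ge m/5$ and $q_0\le q\le t$. Moreover, for all $k$ and $i$,
$$\|b_ke_i\|^2\le c/t^2,\qquad\|b_kD_J\|^2\le c/t,\qquad\|b_k\|^2=1/(n\pi_k)\le e^q.\tag{6}$$
Call $T\subseteq J^c$ *admissible* if $\max_k\|b_kD_T\|^2\le c/q$.

A *batch* $X$ is a stack of $n$ independently drawn blocks $b_{j_\ell}$. The matrix $H=X^*X-\mathbb I$ has mean zero. Up to scaling, $A$ contains three independent batches. For any matrix $X$ with $K$ columns, put
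$$N_X(v)=\sup\{|\langle v,h\rangle|:\ Xh=0,\ \|h_{J^c}\|_1\le1\}.$$
This is a seminorm, possibly infinite, that vanishes on the range of $X^*$. If $v_J=0$, then $N_X(v)\le\|v\|_\infty$. For a batch $X$ of $A$, we have $N_A\le N_X$.

### Standard inequalities

Let $\gamma,\gamma'$ be independent standard Gaussian vectors in $\mathbb R^K$, let $\epsilon$ be a Rademacher sequence, and let $\nu\ge2$. We pass from moments to tails by $\mathbb P(|Y|>e\|Y\|_{L^\nu})\le e^{-\nu}$. Besides Bernstein's inequality and symmetrisation, we use the following facts.

**Matrix Chernoff [18].** Let $Y$ be a sum of independent positive semidefinite matrices of dimension at most $K$ and norm at most $R$. Then $\mathbb P(\|Y\|>2\|\mathbb EY\|+R\nu)\le Ke^{-\nu}$. If $\mathbb EY=\mathbb I$, then $\mathbb P(\lambda_{\min}(Y)<1/2)\le Ke^{-1/(8R)}$.

**Gaussian concentration [11].** If $\mathbb P(\gamma\in\mathcal A)\ge1/2$, then $\mathbb P(\operatorname{dist}(\gamma,\mathcal A)\ge\rho)\le e^{-\rho^2/2}$. A scalar $L$-Lipschitz function satisfies $\|f-\mathbb Ef\|_{L^\nu}\le CL\sqrt\nu$.

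**Maurey–Pisier [15, Theorem 2.2].** If $f:\mathbb R^K\to\mathbb C^d$ is odd and Lipschitz, and $\Psi$ is convex and nondecreasing, then
$$\mathbb E\Psi(\|f(\gamma)\|)\le\mathbb E\Psi(2\|f'(\gamma)\gamma'\|).\tag{7}$$
Recall also that the derivative of a Lipschitz function vanishes almost everywhere on its zero set.

**Rademacher sums [11, Chapter 4].** For every matrix $\Xi$,
$$\big\|\,\|\Xi\epsilon\|\,\big\|_{L^\nu}\le C(\|\Xi\|_{\rm HS}+\sqrt\nu\,\|\Xi\|).\tag{8}$$
The same holds with a standard Gaussian vector in place of $\epsilon$. For a bounded set of real vectors $h$, the contraction principle [11, Theorem 4.12] gives
$$\Big\|\sup_h\Big|\sum_i\epsilon_i|h_i|\Big|\Big\|_{L^\nu}\le2\Big\|\sup_h\Big|\sum_i\epsilon_ih_i\Big|\Big\|_{L^\nu}.\tag{9}$$

### Four lemmas

**Lemma 7.** Let $X$ be a batch, $F\subseteq\mathbb K$ and $z\in\mathbb C^K$. Suppose $\|b_kD_F\|^2\le\lambda$ and $\|b_kz\|\le\beta$ for all $k$. For $\nu\ge\max\{2,\log K\}$:

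(i) $\big\|\,\|(Hz)_F\|\,\big\|_{L^\nu}\le C(\sqrt\lambda\|z\|+\beta\sqrt\nu+\beta\nu\sqrt\lambda)$.

(ii) If $\lambda\le1$, then $\big\|\,\|(\mathbb I+X_F^*X_F)^{-1/2}(Hz)_F\|\,\big\|_{L^\nu}\le C(\sqrt\lambda\|z\|+\beta\sqrt\nu)$.

*Proof.* Write $h=(Hz)_F=\sum_\ell(\xi_\ell-\mathbb E\xi_\ell)$, where $\xi_\ell=(b_{j_\ell})_F^*b_{j_\ell}z$. Let $\Xi$ have columns $\xi_\ell$. Then $\|\Xi\|_{\rm HS}\le\sqrt\lambda\|Xz\|$. Also $\Xi=X_F^*\Delta$, where $\Delta$ is block diagonal with blocks $b_{j_\ell}z$, so that $\|\Delta\|\le\beta$. Integrating the Chernoff bound gives
$$\big\|\,\|Xz\|\,\big\|_{L^\nu}\le C(\|z\|+\beta\sqrt\nu),\qquad\big\|\,\|X_F\|\,\big\|_{L^\nu}\le C(1+\sqrt{\lambda\nu}).$$
Symmetrisation and (8) now prove (i).

For (ii), put $G=X_F^*X_F$ and mark an independent copy by primes. The function $(h,P)\mapsto h^*P^{-1}h$ is jointly convex for $P\succ0$. Since $\mathbb Eh'=0$ and $\mathbb EG'=\mathbb I$,
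$$h^*(\mathbb I+G)^{-1}h\le2h^*(2\mathbb I+G)^{-1}h\le2\,\mathbb E'\|(\mathbb I+G+G')^{-1/2}(h-h')\|^2.$$
Exchanging the $\ell$-th blocks of the two copies preserves $G+G'$. We may therefore insert independent signs in $h-h'=\sum_\ell(\xi_\ell-\xi_\ell')$. By Jensen's inequality and the triangle inequality, the moment in (ii) is at most
$$2\sqrt2\,\big\|\,\|(\mathbb I+G)^{-1/2}\Xi\epsilon\|\,\big\|_{L^\nu}.$$
The matrix $(\mathbb I+G)^{-1/2}\Xi$ has operator norm at most $\beta$ and Hilbert–Schmidt norm at most $\sqrt\lambda\|Xz\|$. Apply (8). ∎

Fix an admissible $T$. Apply Lemma 7(i) with $z=e_j$ and $\nu=t$, together with (6) and the Chernoff bounds. With probability at least $1-CK^2e^{-t}$, a batch satisfies, for all $i,j$,
$$\begin{gathered}\|(He_j)_T\|^2\le Cc/q,\qquad\|(He_j)_J\|^2\le Cc/t,\qquad|H_{ij}|^2\le Cc/t,\\ \|He_j\|\le e^q,\qquad1+\|X\|\le e^{2Q},\qquad\tfrac12\mathbb I\preceq X_J^*X_J\preceq4\mathbb I.\end{gathered}\tag{10}$$
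We call such a batch *regular*.

The next lemma makes a random vector sparser without increasing its Lipschitz constant. The matrix is fixed, and probabilities refer to $\gamma$. Soft thresholding at level $\eta$ is the map $z\mapsto(|z|-\eta)_+\operatorname{sign}z$. It is odd and 1-Lipschitz.

**Lemma 8.** There is an absolute constant $c_1\in(0,1)$ with the following property. Let $0<\eta<1$, $a\ge\max\{1,\log(1/\eta)\}$ and $\lambda=c_1\eta^2/a$. Suppose $H=X^*X-\mathbb I$ satisfies $\|H\|_{\infty,1}\le\lambda$ and $\max_j\|He_j\|\le e^a$. Let $r:\mathbb R^K\to\mathbb C^K$ be odd and 1-Lipschitz, with
$$\max_j\sum_i|H_{ji}|^2\,\mathbb P(i\in J\text{ or }r_i\ne0)\le\lambda.\tag{11}$$
Then there is an odd 1-Lipschitz map $r^+$ such that $N_X(r-r^+)\le4\eta$ everywhere and $\mathbb P(r_i^+\neq0)\le e^{-20a}$ for $i\notin J$.

*Proof.* For $\beta\in[0,1]$, let $\xi$ minimise
$$\tfrac12\|\xi-\beta r\|^2+\tfrac12\|X\xi\|^2+\eta\|\xi_{J^c}\|_1.$$
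With $y=H\xi$, the optimality condition is
$$\beta r=\xi+X^*X\xi+\zeta=2\xi+y+\zeta.\tag{12}$$
Here $\zeta_J=0$ and $\|\zeta\|_\infty\le\eta$, and $\zeta_i=\eta\operatorname{sign}\xi_i$ whenever $i\notin J$ and $\xi_i\ne0$. For differences between two inputs, monotonicity of the subdifferential gives
$$\operatorname{Re}\langle\Delta(\beta r),\Delta\xi\rangle\ge\|\Delta\xi\|^2+\|X\Delta\xi\|^2.$$
Hence $\xi$, $X\xi$ and $2\xi-\beta r$ are 1-Lipschitz functions of $\beta r$, and so of $\gamma$. They are also odd.

Define
$$\omega(\beta)=\frac4\eta\max_j\mathbb E(|y_j|-\eta/4)_+.$$
This function is continuous, $\omega(0)=0$, and $\mathbb P(|y_j|>\eta/2)\le\omega(\beta)$. We claim that
$$\omega(\beta)\le\lambda e^{-20a}\quad\Longrightarrow\quad\omega(\beta)\le\tfrac12\lambda e^{-20a}.\tag{13}$$
Assume the left side, and put
$$F(\gamma)=J\cup\{i:r_i\ne0\}\cup\{i:|y_i|>\eta/2\},$$
$$f_j^0=\sum_{i\in F(\gamma)}|H_{ji}|^2,\qquad f_j=\sum_{i:\,\xi_i\ne0}|H_{ji}|^2.$$
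By (11), $\mathbb Ef_j^0\le\lambda+e^{2a}\omega(\beta)\le2\lambda$. Thus $\mathbb P(f_j^0\le4\lambda)\ge1/2$.

Consider $w=\xi+\zeta=\beta r-X^*X\xi$. If $i\notin J$ and $\xi_i\ne0$, then $|w_i|>\eta$. If $i\notin F(\gamma)$, then (12) gives
$$|w_i|\le|2\xi_i+\zeta_i|=|y_i|\le\eta/2.$$

Let $\|\gamma-\tilde\gamma\|\le\rho:=\eta/(6\sqrt\lambda)$. Every set $U$ of size $\lceil1/\lambda\rceil$ satisfies $\|X_U\|^2\le1+\lambda|U|\le3$. Consequently,
$$\|(w(\gamma)-w(\tilde\gamma))_U\|\le3\rho\le\tfrac\eta2\sqrt{|U|}.$$
So fewer than $1/\lambda$ coordinates of $w$ change by more than $\eta/2$. It follows that all but at most $1/\lambda$ elements of $\operatorname{supp}\xi(\gamma)$ lie in $F(\tilde\gamma)$. Since $|H_{ji}|^2\le\lambda^2$, we obtain $f_j(\gamma)\le f_j^0(\tilde\gamma)+\lambda$. Gaussian concentration yields
$$\mathbb P(f_j>5\lambda)\le e^{-\eta^2/(72\lambda)}.$$

Almost everywhere, the derivative of $\xi_i$ vanishes where $\xi_i=0$. Hence $\|y_j'\|\le\sqrt{f_j}\le e^a$. By (7) and the Gaussian tail bound,
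$$\mathbb E(|y_j|-\eta/4)_+\le Ce^a\,\mathbb Ee^{-\eta^2/(Cf_j)}\le Ce^ae^{-\eta^2/(C\lambda)}.$$
Therefore $\omega(\beta)\le Ce^{2a-a/(Cc_1)}$. As $\lambda\ge c_1e^{-3a}$ and $a\ge1$, a small absolute $c_1$ gives (13). By continuity, $\omega(1)\le e^{-20a}$.

Now take $\beta=1$. Obtain $r^+$ from $2\xi-r$ by soft thresholding the coordinates outside $J$ at level $2\eta$. This map is odd and 1-Lipschitz. Since $r-(2\xi-r)=2X^*X\xi+2\zeta$, we have $N_X(r-r^+)\le4\eta$. Finally, $2\xi-r=-y-\zeta$. So for $i\notin J$, $r_i^+\ne0$ forces $|y_i|>\eta$, which has probability at most $e^{-20a}$. ∎

**Lemma 9.** Let $T$ be admissible. Let $s:\mathbb R^K\to\mathbb C^K$ be odd and 1-Lipschitz, with values supported in $T$. Let $X$ be a batch independent of $\gamma$. There is an event $\mathcal G$, determined by $X$ and of probability at least $1-CK^2e^{-t}$, on which one can construct from $X$ an odd map $u(\gamma)$ such that:

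(a) $N_X(s-u)\le8\tau$;

(b) $u$ is $e^{2Q}$-Lipschitz and $u_J$ is 2-Lipschitz;

(c) $\mathbb P_\gamma(|u_i|>\tau)\le e^{-20Q}$ for $i\notin J$.

Moreover, for each fixed $E\subseteq J^c$ with $|E|\le e^{16Q}$,
$$\mathbb P_{X,\gamma}\Big(\mathcal G\text{ and }\sum_{i\in E:\,|u_i|>\tau}|u_i|^2>2t\Big)\le e^{-t}.\tag{14}$$

*Proof. Case 1: $q<\log t$.* Let $\mathcal G$ be the event that $X$ is regular. Starting from $s$, apply Lemma 8 repeatedly with
$$a_\ell=2^\ell q,\qquad\eta_\ell=2^{-\ell}\tau,\qquad\ell=0,1,\dots$$
Stop after the first round with $a_\ell\ge\log t$.

We check the hypotheses. For large $q_0$, we have $a_\ell\ge\log(1/\eta_\ell)$. In every round,
$$\lambda_\ell=\frac{c_1\tau^2}{8^\ell q}\ge\frac{c_1\tau^2}{a_\ell^3}\ge\frac{c_1\tau^2}{(2\log t)^3}.$$
For small $c$, (10) therefore gives $\|H\|_{\infty,1}\le\lambda_\ell$, and it bounds the contribution of $J$ to (11) by $\lambda_\ell/2$. The contribution of $J^c$ is at most $Cc/q\le\lambda_0/2$ in the first round. In round $\ell+1$ it is at most $e^{2q-20a_\ell}\le\lambda_{\ell+1}/2$, because $a_\ell\ge q\ge q_0$.

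Let $u$ be the last output. It is 1-Lipschitz and $\sum_\ell4\eta_\ell\le8\tau$, so (a)–(c) hold. Also $\mathbb P_\gamma(u_E=0)\ge1-e^{-4Q}\ge1/2$. Gaussian concentration gives $\mathbb P_\gamma(\|u_E\|^2>2t)\le e^{-t}$, which proves (14).

*Case 2: $q\ge\log t$, so that $Q=q$.* Put $R=(\mathbb I+X_T^*X_T)^{-1}$ and
$$u=s-2X^*X_TRs_T.$$
Then $N_X(s-u)=0$. Since $\|2X_TR\|\le1$, (b) holds for regular $X$.

Extend $\xi=Rs_T$ by zero. Then $s=2\xi+D_TH\xi$, and hence $u=-(2\mathbb I-D_T)H\xi$. For every $z$,
$$\langle u,z\rangle=-\langle s_T,g_z\rangle,\qquad g_z:=R\,\big(H(2\mathbb I-D_T)z\big)_T.$$
Apply Lemma 7(ii) with $\lambda=c/q$, $\beta=2\sqrt c\,\|z\|_1/t$ and $\nu=41t$. Since $\|R^{1/2}\|\le1$,
$$\big\|\,\|g_z\|\,\big\|_{L^{41t}}\le C\big(\sqrt{c/q}\,\|z\|+\sqrt{c/t}\,\|z\|_1\big).\tag{15}$$

Let $\mathcal G$ be the event that $X$ is regular and $\max_i\|g_{e_i}\|\le C\sqrt{c/q}$. By (15) and $q\le t$, it has the stated probability. On $\mathcal G$, each $u_i$ is odd and $C\sqrt{c/q}$-Lipschitz. Thus $\|u_i\|_{L^{20q}(\gamma)}\le C\sqrt c\le\tau/e$, which proves (c).

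For (14), let $d=\lceil t/q\rceil$. If $z$ is a unit vector with at most $d$ nonzero entries, Gaussian concentration and (15) give
$$\|\langle u,z\rangle\|_{L^{41t}}\le C\sqrt t\,\big(\sqrt{c/q}+\sqrt{cd/t}\big)\le C\sqrt{cd}.$$
For each $U\subseteq E$ of size $\min\{d,|E|\}$, take a $1/2$-net of the unit sphere of $\mathbb C^U$ with at most $25^d$ points. In total there are at most $(25e^{16q})^d\le e^{40t}$ points. Hence, with probability at least $1-e^{-t}$,
$$\|u_U\|\le C\sqrt{cd}\le\tau\sqrt d\qquad\text{for all }U\subseteq E\text{ with }|U|\le d.$$
On this event, fewer than $d$ coordinates of $u_E$ exceed $\tau$ in modulus. Their squared moduli sum to at most $\tau^2d\le2t$. ∎

**Lemma 10.** For $T$ and $s$ as in Lemma 9, and $\gamma$ independent of $A$,
$$\mathbb P\big(N_A(s(\gamma))>12\tau\big)\le CK^2e^{-t}.$$

*Proof.* Denote the three batches by $X^0,X^1,X^2$, and their centred Gram matrices by $H^0,H^1,H^2$.

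*Step 1: the coordinates in $J$.* Condition on a regular $X^0$. For $j\notin J$, let
$$z_j=\big((X^0_J)^*X^0_J\big)^{-1}(H^0e_j)_J,$$
extended by zero, and put $\tilde e_j=e_j-z_j$. If $J=\emptyset$, take $z_j=0$. By (6) and (10),
$$\|z_j\|\le C\sqrt{c/t},\qquad\|\tilde e_j\|\le2,\qquad\|b_k\tilde e_j\|\le2\sqrt c/t.\tag{16}$$
If $Ah=0$, then $(X_J^0)^*X^0h=0$. Therefore
$$h=\sum_{j\notin J}h_j\tilde e_j\quad(h\in\ker A),\qquad N_A(v)\le\max_{j\notin J}|\langle v,\tilde e_j\rangle|.\tag{17}$$

Construct $u$ from $X^1$ by Lemma 9, and work on $\mathcal G$. By (b), (16) and Gaussian concentration,
$$N_A(D_Ju)\le\max_j|\langle u,z_j\rangle|\le C\sqrt c\le\tau,$$
except with probability $Ke^{-t}$. Let $r$ be the soft thresholding of $D_{J^c}u$ at level $2\tau$. Then $N_A(s)\le11\tau+N_A(r)$. It remains to prove $N_A(r)\le\tau$.

*Step 2: testing $r$ against a fixed matrix.* Let $\Gamma$ be a fixed matrix with $\|\Gamma\|_{\rm HS}\le e^{2Q}$. The set $E=\{i\notin J:\|\Gamma e_i\|>e^{-6Q}\}$ has at most $e^{16Q}$ elements. We claim that on $\mathcal G$, outside an event of probability $2e^{-t}$,
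$$\|r_E\|\le\sqrt{2t},\qquad\|r_E\|_1\le t/\tau,\qquad\|\Gamma D_{E^c}r\|\le1.\tag{18}$$
The first two bounds follow from (14).

For the third, let $\chi$ equal $0$ on $[0,\tau]$, equal $1$ on $[2\tau,\infty)$, and be linear in between. Put
$$\varphi(\gamma)=\Big(\sum_{i\notin E\cup J}\|\Gamma e_i\|^2\chi(|u_i|)^2\Big)^{1/2}.$$
By (c), $\mathbb E_\gamma\varphi\le e^{-8Q}$. By (b), $\varphi$ is $e^{-4Q}/\tau$-Lipschitz. Thus $\|\varphi\|_{L^t(\gamma)}\le C\sqrt t\,e^{-4Q}/\tau$.

The derivative of $r_i$ vanishes almost everywhere on $\{|u_i|\le2\tau\}$, so $\|\Gamma D_{E^c}r'\|_{\rm HS}\le e^{2Q}\varphi$. Now (7), (8) and $t\le e^Q$ yield
$$\big\|\,\|\Gamma D_{E^c}r\|\,\big\|_{L^t(\gamma)}\le Cte^{-2Q}/\tau\le Ce^{-q_0}/\tau\le1/e.$$
This proves (18).

*Step 3: the last batch.* Fix $j\notin J$ and write $z=\tilde e_j$. Let $\Gamma_0$ be the matrix with rows $t(b_kz)^*B_k$, for $1\le k\le M$. Let $\Gamma_k$ be the row vector $t^2(b_kz)^*b_k$. From $\sum_kB_k^*B_k=\mathbb I$, (6) and (16), we obtain
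$$\|\Gamma_0\|\le2\sqrt c,\qquad\|\Gamma_k\|_{\infty,1}\le2c,\qquad\|\Gamma_0\|_{\rm HS},\ \|\Gamma_k\|_{\rm HS}\le2te^{q/2}\le e^{2Q}.$$
These matrices depend only on $X^0$, so Step 2 applies to each of them. Except with probability $CK^2e^{-t}$, for all $j$ and $k$,
$$\|\Gamma_0r\|\le C\sqrt{ct}+1,\qquad|\Gamma_kr|\le2ct/\tau+1.$$

Now condition also on $X^1$ and $\gamma$. Then $z^*H^2r=\sum_\ell(Y_\ell-\mathbb EY_\ell)$, where the variables $Y_\ell=(b_{j_\ell}z)^*b_{j_\ell}r$ are independent. They satisfy
$$\sum_\ell\mathbb E|Y_\ell|^2=t^{-2}\|\Gamma_0r\|^2,\qquad|Y_\ell|\le t^{-2}\max_{k\ge1}|\Gamma_kr|.$$
By Bernstein's inequality, except with probability $4e^{-t}$,
$$|z^*H^2r|\le C\big(\sqrt c+c/\tau+t^{-1/2}\big)\le\tau.$$
Since $r+H^2r$ lies in the range of $A^*$, we have $N_A(r)=N_A(H^2r)$. A union bound over $j$ and (17) finish the proof. ∎

### Proof of Theorem 3

Let $\nu=\log(10/\varepsilon)$. For large $t_0$, each of the error probabilities $CK^2e^{-t}$ is at most $\tau^\nu\le\varepsilon/10$.

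*Random signs on a fixed set.* Let $T$ be admissible and let $|\alpha_i|=1$. Apply Lemma 10 to
$$s=\sum_{i\in T}\alpha_i(2\Phi(\gamma_i)-1)e_i,$$
where $\Phi$ is the normal distribution function. Since $N_A(s)\le1$, we obtain $\|N_A(s)\|_{L^\nu}\le13\tau$. Given $\epsilon_i=\operatorname{sign}\gamma_i$, the conditional mean of $2\Phi(\gamma_i)-1$ is $\epsilon_i/2$. Jensen's inequality gives
$$\Big\|N_A\Big(\sum_{i\in T}\alpha_i\epsilon_ie_i\Big)\Big\|_{L^\nu}\le26\tau.\tag{19}$$

*Mass of null vectors on the support.* First let $I$ follow the Poisson model, and put $T=I\setminus J$. By the Chernoff bound, except with probability $K^2e^{-t}$,
$$\max_k\|b_kD_Tb_k^*\|\le(2\Lambda+\kappa t)/n\le c/q.$$
The last inequality uses (2) and $q\le t$. Thus $T$ is admissible except with probability $\tau^\nu$. As $N_A(D_T\epsilon)\le1$ always, (19) gives $\|N_A(D_T\epsilon)\|_{L^\nu}\le27\tau$, where the norm now also averages over $I$.

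Let $\mathcal N=\{h\in\ker A:\|h_{J^c}\|_1\le1\}$ and $W=\sup_{h\in\mathcal N}\|h_T\|_1$. Since $p_i\le\theta$ outside $J$, symmetrisation gives
$$\|(W-\theta)_+\|_{L^\nu}\le2\Big\|\sup_{h\in\mathcal N}\Big|\sum_{i\in T}\epsilon_i|h_i|\Big|\Big\|_{L^\nu}.$$
For $\psi$ uniform on the unit circle, $|h_i|=c_2\mathbb E_\psi|\operatorname{Re}(\psi h_i)|$ with an absolute constant $c_2\le2$. The set $\mathcal N$ is invariant under multiplication by $\psi$. We may therefore replace $|h_i|$ by $|\operatorname{Re}h_i|$ at the cost of a factor 2. Then (9) gives
$$\|(W-\theta)_+\|_{L^\nu}\le8\|N_A(D_T\epsilon)\|_{L^\nu}\le216\tau\le\delta/e.$$
Hence $\mathbb P(W>\theta+\delta)\le\varepsilon/10$.

*Passage to the rejective model.* An event that is increasing in $I$ has rejective probability at most twice its Poisson probability [17, Lemma 7 of the arXiv version]. For fixed $A$, both non-admissibility of $T$ and the event $\{W>\theta+\delta\}$ are increasing. In the rejective model, each thus has probability at most $\varepsilon/5$.

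Given $I$ with $T$ admissible, apply (19) with $\alpha_i=\operatorname{sign}v_i$. It shows that $N_A(D_T\operatorname{sign}x)\le\delta$, except with probability $\varepsilon/10$. Outside a further event of probability $\varepsilon/10$, the batch $X^0$ is regular and, by (8), (16) and (17),
$$N_A(D_J\operatorname{sign}x)\le\max_j|\langle\operatorname{sign}x,z_j\rangle|\le C\sqrt c\le\delta.$$
All these bounds hold together with probability at least $1-\varepsilon$.

*Conclusion.* Let $0\ne h\in\ker A$. By (17), $h_{J^c}\ne0$. Therefore
$$\|x+h\|_1-\|x\|_1\ge\|h_{J^c\setminus I}\|_1-|\langle\operatorname{sign}x,h\rangle|\ge(1-\theta-3\delta)\|h_{J^c}\|_1>0.$$
So $x$ is the unique solution of (1).

Finally, let $\theta<1/2$, and let $\tilde x$ be supported in $I$ with the same signs as $x$ on $J$. Then
$$\|\tilde x+h\|_1-\|\tilde x\|_1\ge\|h_{J^c\setminus I}\|_1-\|h_T\|_1-|\langle D_J\operatorname{sign}x,h\rangle|\ge(1-2\theta-3\delta)\|h_{J^c}\|_1>0.$$
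Thus $\tilde x$ is recovered as well. ∎
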